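\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\title{A Short Converse for $(n,n-1,n-1)$ Exact-Repair Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
This note gives a short proof that layered codes with space sharing attain the optimal storage-repair-bandwidth tradeoff among deterministic, possibly nonlinear, exact-repair codes with $(n,k,d)=(n,n-1,n-1)$. Tian proved this for $n=6,7$ by computer certificates, and later for all $n$ by conditional copies and an induction involving all file distributions. We simplify the latter proof by giving each helper its own arbitrary side information in the inequality to be proved. The stronger inequality follows by induction from two short entropy estimates, with the code and the file distribution held fixed. One step changes the joint law of the side information. We show separately that, for all sufficiently large $n$, Shannon-type inequalities on the file, the node contents and the repair messages alone cannot prove the tradeoff.
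\end{abstract}

\section{Introduction}

An $(n,k,d)$ regenerating code stores a file on $n$ nodes so that any $k$ of them recover the file and any $d$ of them can rebuild another node. Dimakis et al.\ \cite{dimakis} found the tradeoff between storage and repair bandwidth under functional repair. For exact repair, Tian determined the $(4,3,3)$ and $(5,4,4)$ regions \cite{tian4,tian5} with entropy linear programs \cite{yeung}, and Chen and Tian \cite{ct} obtained all segments but one for $(6,5,5)$. Tian \cite{tian67} then settled $(6,5,5)$ and $(7,6,6)$ by ten machine-checked identities, which together contain $2659$ conditional mutual information terms. In every case the layered codes of \cite{layered} are optimal.

For \textit{linear} codes with $k=d=n-1$, the same conclusion was proved for all $n$ by Prakash and Krishnan \cite{linear} and by Duursma \cite{duursma}. Mohajer and Tandon \cite{mt} removed the linearity assumption in the low-bandwidth range. Recently Tian \cite{tiangeneral} removed it altogether, and this is the simplest previous proof of the theorem of \cite{tian67} known to us. It starts from an ordered repair inequality of Duursma, in which different helpers are conditioned on different variables. To restore a common conditioning, it constructs a tuple of conditional copies and proves three estimates for it, concerning the storage, the file entropy and the bandwidth that remain. An induction hypothesis covering all file distributions is then applied to each posterior distribution and averaged.

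Here we allow different conditioning for different helpers in the induction hypothesis itself. The terms produced by Duursma's inequality then already have the form of that hypothesis and cancel against it. The estimate of the remaining storage disappears, as do the posterior distributions and the averaging over them, and the starting case says only that entropy is nonnegative. The induction step consists of \eqref{eq:channel}--\eqref{eq:sum} below.

The new ingredient is this induction hypothesis; the proof shortens that of \cite{tiangeneral} and is not independent of it. Estimate \eqref{eq:column} is Duursma's \cite[Proposition~2.2 of the arXiv version]{duursma}, in a conditional form like that of \cite[Lemma~1]{tiangeneral}. Estimate \eqref{eq:channel} is the usual bound for memoryless channels, which \cite[Lemma~2]{tiangeneral} brought to this problem. In place of the explicit copies we assume conditional independence without loss of generality. This form of the copy technique of Zhang and Yeung \cite{zy} appears in \cite{mmrv}. For linear codes, a recursion of similar shape for ranks of Vandermonde lifts is given in \cite[Proposition~1]{tianlinear}.

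One might hope to dispense with auxiliary variables entirely, and \cite{tiangeneral} asks whether Shannon-type inequalities suffice, as they do for $n\le7$. Section~\ref{sec:limits} shows that they do not when $n$ is large. That section is not used in the proof of the tradeoff.

\section{Main Result}

Let the file $F$ be uniform on a finite set, with $H(F)=B>0$. Node $i\in[n]=\{1,\ldots,n\}$ stores a function $W_i$ of $F$, and any $n-1$ nodes determine $F$. Thus $W=(W_1,\ldots,W_n)$ has entropy $B$. To repair node $j$, each node $i\ne j$ sends a function $S_{i\to j}$ of $W_i$, and these $n-1$ messages determine $W_j$. All the functions are deterministic and otherwise arbitrary. The storage cost $\alpha$ and the bandwidth $\beta$ per helper bound the logarithms of the alphabet sizes. The converse uses only the consequences
\[
 H(W_i)\le\alpha,\qquad H(S_{i\to j})\le\beta .
\]

\begin{theorem}[Tian \cite{tian67,tiangeneral}]
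\label{thm:main}
For every $n\ge2$, and in particular for $n=6$ and $n=7$, the closure of the set of pairs $(\alpha/B,\beta/B)$ achieved by $(n,n-1,n-1)$ exact-repair codes is the region given by
\begin{align}
 (n-1)\alpha&\ge B,\label{eq:endpoint}\\
 nr(r-1)\alpha+n(n-1)\beta&\ge r(r+1)B,&&1\le r\le n-1.\label{eq:facets}
\end{align}
Linearity is not assumed, and layered codes with space sharing attain the region.
\end{theorem}

We recall the construction of \cite{layered}. Fix $2\le\ell\le n$. Independently for each $\ell$-subset of the nodes, take $\ell-1$ file bits and their parity, and store one of these $\ell$ bits at each member. A missing node erases at most one bit of each group, and helper $i$ sends to node $j$ its bits from the groups containing both. Hence
\[
 B=(\ell-1)\binom n\ell,\qquad n\alpha=\ell\binom n\ell,\qquad
 n(n-1)\beta=\ell(\ell-1)\binom n\ell,
\]
so that
\begin{equation}
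 nr(r-1)\alpha+n(n-1)\beta-r(r+1)B=(\ell-r)(\ell-r-1)\binom n\ell .
 \label{eq:slack}
\end{equation}
Let $V_\ell$ be the point $(\alpha/B,\beta/B)$ of this code. Its abscissa decreases from $2/n$ to $1/(n-1)$ as $\ell$ runs from $2$ to $n$. For $2\le r\le n-1$, the $r$th inequality is tight at $V_r$ and $V_{r+1}$.

Now take any point satisfying \eqref{eq:endpoint} and \eqref{eq:facets}. If its abscissa is at least $2/n$, it dominates $V_2$ by the case $r=1$. Otherwise its abscissa lies between those of some $V_{r+1}$ and $V_r$, and the $r$th inequality places it on or above the segment joining them. Space sharing therefore gives achievability.

Inequality \eqref{eq:endpoint} holds for every code because $n-1$ nodes determine the file. It remains to prove \eqref{eq:facets}.

\section{Induction with Separate Side Information}
\label{sec:proof}

\subsection{The Strengthened Inequality}

Fix a code, and let $\rho=\sum_iH(W_i)-H(W)$ be its redundancy. For each integer $r\ge0$ we prove
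\begin{equation}
 \mathsf P(r):\qquad
 r\sum_{i}H(W_i\mid Y_i)\le\sum_{i<j}H(S_{i\to j}\mid Y_i)+\binom{r+1}2\rho
 \label{eq:claim}
\end{equation}
for \emph{all} finitely valued random variables $Y_1,\ldots,Y_n$ jointly distributed with $W$.

\subsection{Starting Case and Induction Step}

The statement $\mathsf P(0)$ is trivial. Let $r\ge1$, assume $\mathsf P(r-1)$, and let $Y=(Y_1,\ldots,Y_n)$ be given.

Each conditional entropy in \eqref{eq:claim} depends only on the law of one pair $(W_i,Y_i)$. Replacing $p(y\mid w)$ by $\prod_ip(y_i\mid w_i)$ preserves these laws and that of $W$, so we may assume that $p(y\mid w)$ has this product form. Then $I(W;Y)=H(Y)-\sum_iH(Y_i\mid W_i)\le\sum_iI(W_i;Y_i)$, that is,
\begin{equation}
 \sum_iH(W_i\mid Y_i)\le H(W\mid Y)+\rho .
 \label{eq:channel}
\end{equation}

Put $Z_i=(Y,W_{i+1},\ldots,W_n)$, so that $\sum_iH(W_i\mid Z_i)=H(W\mid Y)$. For each $j$,
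\begin{align}
 H(W_j\mid Z_j)+\sum_{i=1}^{j-1}H(S_{i\to j}\mid Z_i)
 &\le H(W_j,S_{j-1\to j},\ldots,S_{1\to j}\mid Z_j)\notag\\
 &=H(S_{j-1\to j},\ldots,S_{1\to j}\mid Z_j)
 \le\sum_{i=1}^{j-1}H(S_{i\to j}\mid Y_i).
 \label{eq:column}
\end{align}
The first step is the chain rule, since for $i<j$ the variable $Z_i$ determines $Z_j$ and everything listed before $S_{i\to j}$. The second is exact repair, since $Z_j$ determines the remaining messages to node $j$. The third holds because $Z_j$ contains every $Y_i$.

Sum \eqref{eq:column} over $j$ and add $\mathsf P(r-1)$ applied to $Z_1,\ldots,Z_n$. The terms $H(S_{i\to j}\mid Z_i)$ cancel, leaving
\begin{equation}
 rH(W\mid Y)\le\sum_{i<j}H(S_{i\to j}\mid Y_i)+\binom r2\rho .
 \label{eq:sum}
\end{equation}
Adding $r$ times \eqref{eq:channel} gives $\mathsf P(r)$.

\subsection{Constant Side Information as Specialization}

Take every $Y_i$ in \eqref{eq:claim} to be constant and substitute $\rho=\sum_iH(W_i)-B$. This gives
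\[
 \binom{r+1}2B\le\binom r2\sum_iH(W_i)+\sum_{i<j}H(S_{i\to j})
 \le\binom r2n\alpha+\binom n2\beta ,
\]
which is \eqref{eq:facets}. Theorem~\ref{thm:main} is proved.\qed

\section{Limits of Shannon-Type Certificates}
\label{sec:limits}

Apart from the passage to the product law, Section~\ref{sec:proof} uses only Shannon-type inequalities. We now show that a proof valid for all $n$ cannot be confined to such inequalities on the variables of the code.

Regard the messages as formal elements of a set $E$, with rows $O_i=\{S_{i\to j}:j\ne i\}$ and columns $U_j=\{S_{i\to j}:i\ne j\}$. Following \cite{tian67}, let $\mathcal C_n$ consist of the monotone submodular functions $h:2^E\to\mathbb R$ that vanish at $\varnothing$, are invariant under node permutations, and satisfy $h(U_j\cup O_j)=h(U_j)$ for all $j$. Put
\[
 D_{n,r}[h]=nr(r-1)h(O_1)+n(n-1)h(\{S_{1\to2}\})-r(r+1)h(E).
\]
It is shown in \cite{tian67} that $D_{n,r}\ge0$ on $\mathcal C_n$ for $3\le n\le7$ and $1\le r\le n-1$.

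\begin{theorem}
\label{thm:limits}
For all sufficiently large $n$ and $r=\lfloor n/2\rfloor$, some $h\in\mathcal C_n$ has $D_{n,r}[h]<0$.
\end{theorem}

Reading $W_i$ as $O_i$ and $F$ as $E$ extends such an $h$ to all the variables of a code. The extension satisfies every Shannon-type inequality and every encoding, recovery and repair constraint. Yet it violates \eqref{eq:facets} with $\alpha=h(O_1)$, $\beta=h(\{S_{1\to2}\})$ and $B=h(E)$.

To prove the theorem, we show that a signed combination of two adjacent layered codes is almost submodular, and then correct it. Throughout, $n$ is large, $r=\lfloor n/2\rfloor$, and implied constants are absolute.

\subsection{Comparing Two Adjacent Layers}

For $G\subseteq[n]$ and $A\subseteq E$, let $c_A(G)$ count the $i\in G$ such that $S_{i\to j}\in A$ for some $j\in G$. Let $\chi_A(G)$ be the indicator of $c_A(G)=|G|$, and put $h_G(A)=c_A(G)-\chi_A(G)$. When $|G|\ge2$, this is the entropy of the bits that the messages in $A$ carry from the parity group on $G$. For $\ell\ge2$, the average $h_\ell$ of $h_G$ over $|G|=\ell$ is therefore a multiple of the entropy function of a layered code. It lies in $\mathcal C_n$, and $D_{n,r}[h_\ell]=(\ell-r)(\ell-r-1)$ by \eqref{eq:slack}. Hence
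\begin{equation}
 f=2h_r-h_{r-1}\qquad\text{satisfies}\qquad D_{n,r}[f]=-2 .
 \label{eq:signed}
\end{equation}
Fix $A\subseteq E$ and distinct $a,b\in E\setminus A$. For any set function $h$ write
\[
 I[h]=h(A\cup\{a\})+h(A\cup\{b\})-h(A\cup\{a,b\})-h(A).
\]
Submodularity means that $I[h]\ge0$ for all such $A,a,b$. We claim that
\begin{equation}
 I[f]\ge-\eta,\qquad\text{where }\eta=2^{-\Omega(\sqrt n)}\text{ depends only on }n.
 \label{eq:almost}
\end{equation}

The \emph{sensitivity} of a function of $G$, at a given $G$, is the number of nodes whose insertion or removal changes its value. We use the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{ppz} in the following form. A formula in conjunctive normal form (CNF) on $n$ variables, with at most $q$ literals per clause, has at most $2^{n-t/q}$ satisfying assignments of sensitivity $t$.

It follows that a CNF with at most $n$ clauses, each on distinct variables, has sensitivity below $n/20$ at all but a $2^{-\Omega(\sqrt n)}$ fraction of the assignments. Indeed, take $q=\lceil\sqrt n\,\rceil$. Outside a fraction $n(n+1)2^{-q}$ of the assignments, every clause longer than $q$ has at least two true literals, so deleting these clauses does not change the sensitivity. Where the remaining formula is false, its sensitivity is at most $q<n/20$, because the changed variable must occur in a fixed false clause. By the lemma, it is true with sensitivity at least $n/20$ on a fraction at most $n2^{-n/(20q)}$.

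Let $x_i$ indicate whether $i\in G$. Then $\chi_A$ is the CNF
\[
 \bigwedge_{i\in[n]}\Bigl(\neg x_i\vee\bigvee_{j:\,S_{i\to j}\in A}x_j\Bigr).
\]
The four $c$-terms in $I[h_G]$ cancel unless $a$ and $b$ have the same sender. If $a=S_{i\to j}$ and $b=S_{i\to j'}$, they combine to the indicator of $x_i\wedge x_j\wedge x_{j'}\wedge\bigwedge_{m:\,S_{i\to m}\in A}\neg x_m$. Thus $G\mapsto I[h_G]$ is a signed sum of at most five CNFs of the above kind. Since $\binom n{r-1}=\Omega(2^n/\sqrt n)$, its sensitivity is below $n/4$ at all but a fraction $\eta=2^{-\Omega(\sqrt n)}$ of the $(r-1)$-subsets.

An $(r-1)$-subset omits more than $n/2$ nodes. Unless it is exceptional, at least half of its one-node extensions therefore have the same value of $I[h_G]$. A random extension of a uniform $(r-1)$-subset is a uniform $r$-subset. Also $0\le I[h_G]\le1$ on both layers, because $I[h_G]$ is a conditional mutual information between variables of at most one bit. Consequently $I[h_r]\ge\frac12(I[h_{r-1}]-\eta)$, which is \eqref{eq:almost}.

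\subsection{Correction to an Admissible Function}

Put $\delta=\eta|E|^2$ and
\[
 g(A)=f(A)+\eta\left(|E|\,|A|-\binom{|A|}2\right),\qquad\text{so that}\qquad 0\le g-f\le\delta .
\]
Then $I[g]=I[f]+\eta\ge0$, so $g$ is submodular. Exact repair in the two layered codes gives $f(E)=f(E\setminus\{a\})$ for each $a$. Hence $g(E)-g(E\setminus\{a\})=\eta\ge0$, and by submodularity $g$ is monotone. Exact repair also gives $f(U_j\cup O_j)=f(U_j)$, so $g(U_j\cup O_j)-g(U_j)\le\delta$.

The repair equalities can be restored by the standard polymatroid operations of principal extension and contraction. Explicitly, write $O_J=\bigcup_{j\in J}O_j$ and define
\[
 \tilde g(A)=\min_{J\subseteq[n]}\bigl(g(A\cup O_J)-\delta|J|\bigr),\qquad
 h(A)=\tilde g(A)-\tilde g(\varnothing).
\]
The function $h$ is monotone and symmetric, and it vanishes at $\varnothing$. If $J$ and $J'$ are minimizers for $A$ and $A'$, then
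\[
 g(A\cup O_J)+g(A'\cup O_{J'})\ge
 g(A\cup A'\cup O_{J\cup J'})+g\bigl((A\cap A')\cup O_{J\cap J'}\bigr)
\]
and $|J|+|J'|=|J\cup J'|+|J\cap J'|$, so $h$ is submodular. For $A=U_j$, inserting $j$ into $J$ raises $g(A\cup O_J)$ by at most $\delta$. Some minimizer thus contains $j$, and $h(U_j\cup O_j)=h(U_j)$. This shows that $h\in\mathcal C_n$.

Finally, $g-n\delta\le\tilde g\le g$, so $|h-f|\le(n+1)\delta=O(n^5\eta)$. The coefficients of $D_{n,r}$ are $O(n^3)$, and \eqref{eq:signed} gives
\[
 D_{n,r}[h]\le-2+O(n^8\eta)<0
\]
for large $n$. Theorem~\ref{thm:limits} is proved.\qed

\section{Conclusion}

Once each helper is allowed its own side information, the converse for $k=d=n-1$, including the cases $(6,5,5)$ and $(7,6,6)$, follows by induction from two entropy estimates. Theorem~\ref{thm:limits} shows that certificates of the kind used in \cite{tian67} do not exist for all $n$. We have not determined the smallest $n$ at which they fail. In particular, the argument says nothing about whether they exist for $(8,7,7)$.

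\section*{Disclosure of AI Usage}

The arguments and text of this note were produced by Claude, an AI model. No step depends on a computer calculation.

\end{document}
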